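\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\runin}[1]{\vspace{3pt}\noindent{\bf #1~~}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\calK}{{\cal K}}

\title{\Large\bf The capacity of an augmenting path\\ for a sum of submodular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of submodular terms can be minimized by sending flow along augmenting paths, each arc of which is an exchange inside one term. Exchanges in the same term compete, so a path may carry far less than its smallest exchange capacity. We ask which margin $\kappa$ ensures that a path with exchange capacities at least $\kappa\Delta$ can be replaced by a path that carries $\Delta$. For terms on at most $m$ variables, convexity gives $\kappa=m/2$.

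We show that the optimal margin is $\Theta(\log m)$: it lies between $\frac12\log_2m$ and $2+\ln m$. If every arc of the new path must have exchange capacity at least $\Delta$ before the augmentation, as in a phase of capacity scaling, then the optimal margin is $\Theta(\sqrt m)$. For terms that depend only on the cardinalities in $k$ blocks, the margin $2k$ suffices under both rules.
\end{abstract}

\section{Introduction}
This paper concerns augmenting path methods for minimizing a function
\begin{equation}
f(S)=\sum_{Q\in\calQ}f_Q(S\cap Q),\qquad S\subseteq V,
\label{eq:f}
\end{equation}
whose terms $f_Q:2^Q\to\mathbb R$ are submodular. Kolmogorov~\cite{K} expressed this task as a maximum submodular flow problem~\cite{EG}. Flow moves from a node $i$ to a node $j$ through a term containing both, and the amount is limited by an {\em exchange capacity}.

In an ordinary network a path carries the smallest capacity of its arcs. Here a path can pass through one term many times, and each passage may use up the capacity of the others. This is an obstacle to capacity scaling, where one wants to send $\Delta$ units at a time.

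For terms $f_Q(S)=g(|S|)$ Kolmogorov overcomes it with a safety margin. When the flow is a multiple of $\Delta$, he constructs a set of arcs that includes all arcs of exchange capacity at least $3\Delta/2$, and in which every path without shortcuts carries $\Delta$. For other terms with $|Q|>2$, even those depending on just two cardinalities, he replaces $f_Q$ by the rounded function of Iwata~\cite{Iwata} and assumes an oracle for the new function.

What takes the place of $3/2$ for an arbitrary term? That is, for which margins $\kappa_Q$ does a path whose arcs in each term $Q$ have exchange capacity at least $\kappa_Q\Delta$ guarantee a path that carries $\Delta$? We obtain the following answers.
\begin{itemize}
\item[(a)] The margin $\kappa_Q=2+\ln|Q|$ always suffices, and $\frac12\log_2|Q|$ can be necessary.
\item[(b)] Suppose that the new path must lie in the {\em $\Delta$-residual graph}, which consists of the arcs with exchange capacity at least $\Delta$. Then $\kappa_Q=4\sqrt{|Q|}$ suffices, and $\sqrt{|Q|/8}$ can be necessary.
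\item[(c)] If $f_Q(S)=g(|S\cap Q_1|,\ldots,|S\cap Q_k|)$ for a partition of $Q$ into $k$ blocks, then $\kappa_Q=2k$ suffices, even in the $\Delta$-residual graph. In particular, the terms of~\cite{K} that depend on two cardinalities have a constant margin.
\end{itemize}
The gap between (a) and (b) arises because an exchange creates capacity as well as consuming it. The path in (a) may use an arc that becomes wide enough only after the earlier arcs have been used. In all three cases the path is found with $O(|Q|^2)$ calls per term to the exchange capacity oracle of $f_Q$ itself, and no integrality is assumed.

\runin{Related work}
A classical lemma says that a path carries its smallest exchange capacity if all its shortcuts have capacity zero~\cite{Fujishige,LM,Frank}. Taking shortcuts until this holds may, however, make the smallest capacity arbitrarily small. One can instead keep the path. It may be assumed to have at most $|Q|/2$ arcs in the term $Q$, so convexity of the base polyhedron gives $\kappa_Q=|Q|/2$. We know of no earlier sublinear bound for general terms, and have not seen the question posed.

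Existing algorithms work around the issue. Iwata~\cite{Iwata} rounds the function so that all positive exchange capacities are at least $\Delta$; see~\cite{Harks} for a recent use of such rounding. Fleischer, Iwata and McCormick~\cite{FIM} add relaxation arcs. Axiotis et al.~\cite{Axiotis} use all exchanges of a term simultaneously at the price of a factor $|Q|^2/4$, which is tight for that purpose~\cite{Devanur}.

We borrow several ideas. The proof of (a) combines an exponential potential, as in online routing~\cite{Aspnes}, with an exponentially distributed radius, as in metric decompositions~\cite{Bartal}. The proof of (b) uses arc lengths that decrease with capacity, in the spirit of minimum-ratio cycle methods~\cite{WZ}, and the standard device of applying a Bonferroni inequality to a random subfamily.

\section{Problem formulation}
We use the formulation of~\cite{K}, with unary terms written as pairwise terms containing the source $s$ or the sink $t$. Thus $s,t\in V$, the function~\eqref{eq:f} is minimized over sets containing $s$ but not $t$, and every term satisfies $f_Q\ge0$ and $f_Q(\varnothing)=f_Q(Q)=0$.

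\runin{Flows and exchange capacities}
For a vector $\varphi_Q\in\mathbb R^Q$ let $\bar f_Q(S)=f_Q(S)-\sum_{i\in S}\varphi_{Qi}$. The vector is a {\em base} if $\bar f_Q\ge0$ and $\bar f_Q(Q)=0$. A {\em feasible flow} $\varphi$ consists of one base for each term, such that $\sum_{Q\ni i}\varphi_{Qi}=0$ for all $i\ne s,t$. Its value is $\sum_{Q\ni s}\varphi_{Qs}$.

An {\em arc of $Q$} is an ordered pair $(i,j)$ of distinct nodes of $Q$, labelled by $Q$. It {\em leaves} a set $S$ if $i\in S$ and $j\notin S$. Sending $\Delta$ along it adds $\Delta$ to $\varphi_{Qi}$ and subtracts $\Delta$ from $\varphi_{Qj}$. This lowers $\bar f_Q(S)$ by $\Delta$ if the arc leaves $S$, and does not lower it otherwise. The largest amount that keeps $\varphi_Q$ a base is the exchange capacity
$$
\bar c_Q(i,j)=\min\{\bar f_Q(S)\mid i\in S\subseteq Q-\{j\}\}.
$$
We drop the subscript $Q$ when the term is clear.

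\runin{Paths}
A {\em path} is a sequence of arcs $(v_0,v_1),(v_1,v_2),\ldots$ leading from $s$ to $t$ through distinct nodes. We place no condition on their capacities. If $(i,j)$ and $(i',j')$ are arcs of $Q$ occurring in this order, the part of the path from $i$ to $j'$ can be replaced by the arc $(i,j')$ of $Q$, called a {\em shortcut}. A path obtained by zero or more such replacements is a {\em shortening}.

\begin{definition}
A path {\em carries} $\Delta$ if sending $\Delta$ along all its arcs gives a feasible flow. It carries $\Delta$ {\em in order} if, when the arcs are used one at a time from $s$ to $t$, every $\varphi_Q$ remains a base throughout. It carries $\Delta$ {\em in any order} if the same holds for every ordering of its arcs.
\end{definition}

A path that carries $\Delta$ in any order lies in the $\Delta$-residual graph, since any of its arcs may come first. We say that $f_Q$ {\em has $k$ blocks} if it has the form given in item (c) of the introduction.

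\begin{theorem}\label{th:upper}
Let $\varphi$ be a feasible flow and $\Delta>0$. Let $P$ be a path whose arcs in each term $Q$ have exchange capacity at least $\kappa_Q\Delta$.
\begin{itemize}
\item[(a)] If $\kappa_Q=2+\ln|Q|$ for all $Q$, then some shortening of $P$ carries $\Delta$ in order.
\item[(b)] Suppose that for each $Q$ either $\kappa_Q=4\sqrt{|Q|}$, or $f_Q$ has $k$ blocks and $\kappa_Q=2k$. Then some shortening of $P$ carries $\Delta$ in any order.
\end{itemize}
In both cases the shortening can be found deterministically with $O(|Q|^2)$ exchange capacity computations for each term $Q$.
\end{theorem}

\begin{theorem}\label{th:lower}
Let $m\ge2$ and $\kappa>0$. In each case below there are an instance with all $|Q|\le m$ and a number $\Delta>0$ such that, for the zero flow, some path has all exchange capacities at least $\kappa\Delta$, and yet:
\begin{itemize}
\item[(a)] if $\kappa<\frac12\log_2m$, no path carries $\Delta$;
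\item[(b)] if $\kappa<\sqrt{m/8}$, no path in the $\Delta$-residual graph carries $\Delta$.
\end{itemize}
\end{theorem}

The lower bounds are not restricted to shortenings, and they use the weakest of the three notions of carrying. Section~\ref{sec:ineq} proves an inequality about competing exchanges. Sections~\ref{sec:order} and~\ref{sec:any} prove the two parts of Theorem~\ref{th:upper}, and section~\ref{sec:lower} proves Theorem~\ref{th:lower}. Section~\ref{sec:scaling} returns to capacity scaling.

\section{Competing exchanges}\label{sec:ineq}
Arcs of one term can compete only to the extent that there are shortcuts between them.

\begin{proposition}\label{prop:compete}
If arcs $(i_1,j_1),\ldots,(i_n,j_n)$ of $Q$ all leave $S\subseteq Q$, then
$$
\bar f(S)\ \ge\ \sum_{p}\bar c(i_p,j_p)-\sum_{p<q}\bar c(i_p,j_q).
$$
\end{proposition}
\begin{proof}
We use induction on $n$; the cases $n\le1$ are immediate. For $q>1$ choose a set $T_q$ attaining $\bar c(i_1,j_q)$, and let $T=\bigcap_{q>1}T_q$. Since $\bar f$ is submodular and non-negative, $\bar f(T)\le\sum_{q>1}\bar c(i_1,j_q)$. The first arc leaves $S\cap T$, so
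$$
\bar f(S)\ge\bar f(S\cup T)+\bar f(S\cap T)-\bar f(T)
\ge\bar f(S\cup T)+\bar c(i_1,j_1)-\sum_{q>1}\bar c(i_1,j_q).
$$
The other $n-1$ arcs leave $S\cup T$, and the induction hypothesis applies to them.
\end{proof}

When all shortcuts have capacity zero, this gives the classical lemma mentioned in the introduction.

\section{Sending flow in order}\label{sec:order}
A path has fewer than $|Q|$ arcs of $Q$, so the next statement implies Theorem~\ref{th:upper}(a).

\begin{proposition}\label{prop:order}
For each term $Q$ let
$$
\Phi_Q=\sum_{(i,j)}\exp\bigl(2-\bar c_Q(i,j)/\Delta\bigr),
$$
where the sum is over the arcs of $Q$ in a path $P$. If $\Phi_Q\le1$ for all $Q$, then some shortening of $P$ carries $\Delta$ in order.
\end{proposition}

By Proposition~\ref{prop:compete}, using an arc can damage a later arc only if the shortcut past that later arc is almost as wide as the arc used. We will choose how far to jump so that the arcs skipped pay for the arcs damaged.

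\begin{proof}
Scale so that $\Delta=1$. We walk along $P$ from $s$, sending flow as we go. Exchange capacities now refer to the current bases, and $\Phi_Q$ includes only the arcs ahead of the current node. We maintain that every $\varphi_Q$ is a base and every $\Phi_Q$ is at most $1$. Write $x^+=\max\{x,0\}$ and
$$
\psi(a,b)=\begin{cases}0&\text{if }a\le b,\\ \exp\bigl((1-a+b)^+\bigr)&\text{if }a>b.\end{cases}
$$
Let the next arc belong to $Q$, and let $(i_1,j_1),\ldots,(i_d,j_d)$ be the arcs of $Q$ still ahead, in path order. The current node is $i_1$. One step of the walk is as follows.
\begin{itemize}
\item[S1] Compute $\gamma_r=\bar c(i_r,j_r)$ and $b_r=\bar c(i_1,j_r)$ for $r=1,\ldots,d$.
\item[S2] Choose $a\in[1,\gamma_1]$ minimizing $\Psi(a)=\sum_{r\ge2}e^{2-\gamma_r}\psi(a,b_r)$.
\item[S3] Let $q$ be the largest index with $b_q\ge a$. Send one unit along $(i_1,j_q)$ and move to $j_q$.
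\end{itemize}
The invariant gives $\gamma_1\ge2$, and $q$ exists because $b_1=\gamma_1$. Raising $a$ to the nearest value $b_r\ge a$ does not increase $\Psi$, so only these values need to be tried in S2. Since $b_q\ge1$, step S3 keeps $\varphi_Q$ a base. The other terms keep their bases and can only lose arcs, so their potentials do not increase. It remains to bound the new value of $\Phi_Q$.

Let $r>q$, so that $b_r<a$, and let $(i_r,j_r)$ leave a set $S$. If $(i_1,j_q)$ does not leave $S$, then $\bar f(S)$ is still at least $\gamma_r$ after S3. If it does, then Proposition~\ref{prop:compete} gives $\bar f(S)\ge b_q+\gamma_r-b_r$ before S3, and S3 subtracts $1$. In both cases the new capacity of $(i_r,j_r)$ is at least
$$
\gamma_r-(1-a+b_r)^+ .
$$
The arcs with $r\le q$ are no longer ahead. Hence the new $\Phi_Q$ is at most $\Psi(a)$.

To bound the minimum of $\Psi$, let $\xi$ be an exponential random variable with mean $1$, and put $\hat a=\max\{1,\gamma_1-\xi\}$ and $w=e^{2-\gamma_1}$. A direct calculation, given in Appendix A, shows that
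\begin{equation}
\mathbb E\,\psi(\hat a,b)\le1+w\qquad\text{for all }b\ge0.
\label{eq:expect}
\end{equation}
The invariant gives $\sum_{r\ge2}e^{2-\gamma_r}\le1-w$. Therefore
$$
\Psi(a)\le\mathbb E\,\Psi(\hat a)\le(1-w)(1+w)\le1.
$$
Every step advances along $P$, so the walk reaches $t$. The arcs used form the required shortening.
\end{proof}

There are at most $|Q|$ steps in the term $Q$, and each computes at most $2|Q|$ exchange capacities.

\section{Sending flow in any order}\label{sec:any}
Let $n_Q(S)$ be the number of arcs of $Q$ in the path that leave $S$. The path carries $\Delta$ in any order provided that every term satisfies
\begin{equation}
\bar f_Q(S)\ge\Delta\cdot n_Q(S)\qquad\text{for all }S\subseteq Q.
\label{eq:any}
\end{equation}
In this section all residual quantities refer to the flow before the augmentation.

A set left by $(i,l)$ is left by $(i,j)$ or by $(j,l)$, so $\bar c(i,l)\ge\min\{\bar c(i,j),\bar c(j,l)\}$. We may therefore merge consecutive arcs of the same term. Afterwards the arcs $(i_1,j_1),\ldots,(i_d,j_d)$ of a term $Q$, listed in path order, have $2d$ distinct endpoints. In particular, $d\le|Q|/2$.

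A shortcut in one term only deletes arcs of other terms. Deleting arcs preserves both the hypothesis of Theorem~\ref{th:upper} and condition~\eqref{eq:any}. We can thus treat the terms one after another, and it suffices to obtain~\eqref{eq:any} for a single term.

\subsection{Terms with $k$ blocks}
For $A\subseteq Q$ and $u\in Q-A$ let $\mu(A,u)=\min\{\bar f(S)\mid A\subseteq S\subseteq Q-\{u\}\}$. The following Monge-type property is proved in Appendix B. As in~\cite{K}, the nodes of a block are compared by their flow values.

\begin{proposition}\label{prop:monge}
Let $i\in A$, and let $u,v\in Q-A$ be distinct nodes of one block with $\varphi_{Qu}\ge\varphi_{Qv}$. Then
$$
\mu(A,u)-\mu(A,v)\ \ge\ \bar c(i,u)-\bar c(i,v)\ \ge\ 0.
$$
\end{proposition}

Put $\theta=k\Delta$, so that $\bar c(i_p,j_p)\ge2\theta$ for all $p$. Start with $p=1$. Let $q\ge p$ be the largest index such that $j_q$ is in the block of $j_p$ and $\bar c(i_p,j_q)\ge\theta$. Take the arc $(i_p,j_q)$, and repeat with $p=q+1$ until $p>d$.

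Fix $S$ and a block. Let $(i_{p_r},j_{q_r})$, $r=1,\ldots,n$, be the chosen arcs that leave $S$ and end in this block, in path order. We claim that $\bar f(S)\ge n\theta$. Assume $n\ge1$ and set
$$
A=\{i_{p_1},\ldots,i_{p_n}\},\qquad u_1=j_{q_1},\qquad u_r=j_{p_r}\quad(r\ge2).
$$
For $r<n$ we have $p_{r+1}>q_r$, so the choice of $q_r$ gives
$\bar c(i_{p_r},u_{r+1})<\theta\le\bar c(i_{p_r},u_r)$.
By the second inequality of Proposition~\ref{prop:monge}, this forces $\varphi_{Qu_r}>\varphi_{Qu_{r+1}}$. The first inequality then yields
\begin{align*}
\bar f(S)\ \ge\ \mu(A,u_1)
&=\mu(A,u_n)+\sum_{r<n}\bigl[\mu(A,u_r)-\mu(A,u_{r+1})\bigr]\\
&\ge\sum_{r\le n}\bar c(i_{p_r},u_r)-\sum_{r<n}\bar c(i_{p_r},u_{r+1})\\
&\ge\theta+2\theta(n-1)-\theta(n-1)=n\theta .
\end{align*}
Some block has $n\ge n_Q(S)/k$, which proves~\eqref{eq:any}.

\subsection{General terms}
Give an arc $(i,j)$ the length $\bar c(i,j)^{-2}$, which is infinite if the capacity is zero. A shortening within $Q$ corresponds to a partition of $\{1,\ldots,d\}$ into intervals, the interval from $p$ to $q$ being replaced by $(i_p,j_q)$. Choose the partition for which the total length $D$ of these arcs is smallest. This is a shortest path computation using $O(d^2)$ exchange capacities. The partition into singletons shows that
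$$
D\le\frac{|Q|/2}{16|Q|\Delta^2}=\frac1{32\Delta^2}.
$$
Condition~\eqref{eq:any} is now a consequence of the next proposition, which completes the proof of Theorem~\ref{th:upper}(b).

\begin{proposition}
If $n$ arcs of the chosen shortening leave $S$, then $\bar f(S)\ge n/\sqrt{32D}$.
\end{proposition}
\begin{proof}
Rename these arcs $(i_1,j_1),\ldots,(i_n,j_n)$ in path order, and let $w_r$ be their lengths. Write $W_{p,q}=w_p+\dots+w_q$, with empty sums equal to $0$. No shortcut reduces the total length, so
$$
\bar c(i_p,j_q)\le W_{p,q}^{-1/2}\qquad(p<q).
$$
Put $\tau=(8D)^{-1/2}$, and keep each arc $r$ independently with probability $\tau\sqrt{w_r}\le1$. Applying Proposition~\ref{prop:compete} to the kept arcs and taking expectations gives
\begin{equation}
\bar f(S)\ge\tau n-\tau^2\sum_{p<q}\frac{\sqrt{w_pw_q}}{\sqrt{W_{p,q}}}.
\label{eq:sample}
\end{equation}
We have $\sqrt{w_pw_q}\le(w_p+w_q)/2$, and
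$$
\frac{w_q}{2\sqrt{W_{p,q}}}\le\sqrt{W_{p+1,q}}-\sqrt{W_{p+1,q-1}},\qquad
\frac{w_p}{2\sqrt{W_{p,q}}}\le\sqrt{W_{p,q-1}}-\sqrt{W_{p+1,q-1}}.
$$
The first bound telescopes in $q$ and the second in $p$. Hence the sum in~\eqref{eq:sample} is at most
$$
\sum_{r=1}^n\left(\sqrt{W_{r+1,n}}+\sqrt{W_{1,r-1}}\right)\le n\sqrt{2D}.
$$
Thus $\bar f(S)\ge n(\tau-\tau^2\sqrt{2D})=n\tau/2=n/\sqrt{32D}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Both parts of Theorem~\ref{th:lower} use one construction. Let $\calK$ be a family of subsets of $\{1,\ldots,d\}$ with weights $\omega_K>0$, such that the sets containing any given index have total weight $C$. On $Q=\{i_1,\ldots,i_d,j_1,\ldots,j_d\}$ define
$$
f_Q=\sum_{K\in\calK}\omega_K\chi_K,\qquad
\chi_K(S)=\begin{cases}1&\text{if $i_p\in S$ and $j_q\notin S$ for some $p,q\in K$,}\\0&\text{otherwise.}\end{cases}
$$
Each $\chi_K$ is the cut function of a directed hyperedge, so it is submodular and vanishes on $\varnothing$ and $Q$.

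Put $j_0=s$ and $i_{d+1}=t$. For $p=0,\ldots,d$ add a pairwise term on $\{j_p,i_{p+1}\}$, called {\em link $p$}, with value $C$ on $\{j_p\}$ and $0$ elsewhere. For the zero flow its forward arc $(j_p,i_{p+1})$ has capacity $C$ and its reverse arc has capacity $0$. All arcs of the {\em long path}
$$
s,\ i_1,\ j_1,\ i_2,\ j_2,\ \ldots,\ i_d,\ j_d,\ t
$$
have exchange capacity at least $C$. We take $\Delta=C/\kappa$.

\subsection{Arbitrary paths}
Choose $L\ge0$ with $2^{L+1}\le m<2^{L+2}$, and let $d=2^L$. Let $\calK$ consist of $\{1,\ldots,d\}$, its two halves, their halves, and so on down to singletons. The whole interval has weight $2$ and the others have weight $1$. Then $C=L+2>\log_2m$, so $\kappa<\frac12\log_2m$ implies $\Delta>2$. Theorem~\ref{th:lower}(a) therefore follows from the next proposition.

\begin{proposition}\label{prop:dyadic}
No path in this instance carries more than $2$.
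\end{proposition}
\begin{proof}
Suppose that a path carries $\delta>0$. It uses each link at most once, and only forwards. Let $x_p\in\{0,1\}$ indicate whether it uses link $p$; then $x_0=x_d=1$. By flow conservation the resulting base of $f_Q$ is
$$
\varphi_{Qi_p}=\delta x_{p-1},\qquad \varphi_{Qj_p}=-\delta x_p .
$$
Its sum over all nodes with indices in $\{a,\ldots,b\}$ is $\delta(x_{a-1}-x_b)$.

Start with the interval $\{1,\ldots,d\}$, and repeatedly split an interval in half if the path uses the link between its halves. Suppose that $n$ intervals remain at the end. The links at both ends of each are used. Build a set $S$ as follows. From a remaining singleton $\{p\}$ take the node $i_p$. From any other remaining interval take all nodes $i_p,j_p$ with $p$ in its left half. The middle link of such an interval is unused, so in either case the nodes taken contribute exactly $\delta$. Hence $\sum_{v\in S}\varphi_{Qv}=n\delta$.

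If $K\in\calK$ is a proper subset of a remaining interval, its nodes lie all in $S$ or all outside $S$, and $\chi_K(S)=0$. The other members of $\calK$ are the $2n-1$ intervals that appeared during the splitting, and their total weight is $2n$. Thus $n\delta\le f_Q(S)\le2n$.
\end{proof}

\subsection{Paths in the $\Delta$-residual graph}
If $m<6$ then $\kappa<1$, and Proposition~\ref{prop:dyadic} with $L=0$ suffices. Otherwise let $\ell\in\{1,2,4,\ldots\}$ be the largest power of two with $2(\ell^2+\ell+1)\le m$. Then $m<8(\ell+1)^2$.

Let $\calK$ be the lines of a projective plane of order $\ell$, with unit weights; for $\ell=1$ use the sides of a triangle. There are $d=\ell^2+\ell+1$ points and $d$ lines. Each point lies on $C=\ell+1$ lines, and any two points lie on exactly one common line. Since $\kappa<\sqrt{m/8}<C$, we have $\Delta>1$.

Arcs of $Q$ starting at $j_p$ or ending at $i_p$ have capacity $0$, as the sets $\{j_p\}$ and $Q-\{i_p\}$ show. For $p\ne q$ the set $\{i_p\}\cup\{j_r\mid 1\le r\le d,\ r\ne q\}$ has value $1$, so $\bar c(i_p,j_q)\le1$. The only path in the $\Delta$-residual graph is therefore the long path. Sending $\Delta$ along it would require
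$$
d\Delta\le f_Q(\{i_1,\ldots,i_d\})=d,
$$
which is false. This proves Theorem~\ref{th:lower}(b).

\section{Capacity scaling without rounding}\label{sec:scaling}
Suppose that all terms take integer values bounded by $U\ge1$. Let $a_Q$ be such that, for every base and every $\varnothing\ne S\subsetneq Q$,
$$
\bar f_Q(S)\le a_Q\cdot\max\{\bar c_Q(i,j)\mid (i,j)\text{ leaves }S\}.
$$
One can always take $a_Q=|Q|^2/4$, since $\bar f_Q(S)$ is at most the sum of the capacities of the arcs leaving $S$~\cite{Devanur}.

Fix margins as in either part of Theorem~\ref{th:upper}, and start from the zero flow. Run one phase for each $\Delta=2^{\lceil\log_2U\rceil},\ldots,2,1$. In a phase, as long as some path satisfies the hypothesis of the theorem, shorten it and send $\Delta$. The flow stays integral, so we can finish with unit augmentations along shortest paths of positive capacity~\cite{Fujishige,K}.

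\begin{proposition}
Each phase, and also the final stage, makes at most $2\sum_Qa_Q\kappa_Q$ augmentations.
\end{proposition}
\begin{proof}
The first phase makes none, since $\kappa_Q\Delta>U$. When a $\Delta$-phase ends, let $S$ be the set of nodes reachable from $s$ by arcs of capacity at least $\kappa_Q\Delta$. Then $t\notin S$, and $f(S)$ exceeds the flow value by
$\sum_Q\bar f_Q(S\cap Q)\le\Delta\sum_Qa_Q\kappa_Q$.
No feasible flow has value above $f(S)$, and each augmentation of the next phase or stage sends at least $\Delta/2$.
\end{proof}

A term with a fixed number of blocks thus contributes $O(|Q|^2)$ augmentations per phase, the count obtained in~\cite{K} by rounding. An arbitrary term contributes $O(a_Q\log|Q|)$. In the worst case this exceeds that count by a logarithmic factor, but it requires no oracle for a modified function. We do not claim a better worst-case running time for minimizing~\eqref{eq:f}.

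\section{Conclusions and future work}
We have determined, up to constant factors, how much of the smallest exchange capacity of a path can be recovered by a single augmentation. For terms of size $m$ the loss is $\Theta(\sqrt m)$ within the $\Delta$-residual graph. It falls to $\Theta(\log m)$ when later arcs may use the capacity created by earlier ones.

The leading constant in the logarithmic bound remains open: the optimal margin lies between about $0.72\ln m$ and $\ln m+2$. So does the exact dependence on the number of blocks. Every term on $k$ nodes has $k$ blocks, so Theorem~\ref{th:lower} gives lower bounds of order $\log k$ and $\sqrt k$ under the two rules, whereas our only upper bound independent of $|Q|$ is $2k$.

\section*{Appendix A: Proof of inequality~\eqref{eq:expect}}
Write $\gamma=\gamma_1\ge2$ and $\rho=e^{1+b-\gamma}$. The variable $\hat a$ has an atom of mass $e^{1-\gamma}$ at $1$ and density $e^{a-\gamma}$ on $(1,\gamma]$. For $b<a\le b+1$ we have $\psi(a,b)e^{a-\gamma}=\rho$. For $a>b+1$ we have $\psi(a,b)=1$, and if $b+1\le\gamma$ this event has probability $1-\rho$. There are four cases.
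\begin{itemize}
\item If $b\ge\gamma$, the expectation is $0$.
\item If $\gamma-1\le b<\gamma$, then $b\ge1$ and the expectation is $(\gamma-b)\rho$. This equals $ye^{1-y}\le1$, where $y=\gamma-b$.
\item If $1\le b<\gamma-1$, the expectation is $\rho+(1-\rho)=1$.
\item If $0\le b<1$, the atom contributes $\rho$, the interval $(1,b+1]$ contributes $b\rho$, and larger values contribute $1-\rho$. The total is $1+b\rho\le1+e^{2-\gamma}=1+w$.
\end{itemize}

\section*{Appendix B: Proof of Proposition~\ref{prop:monge}}
Let $\epsilon=\varphi_{Qu}-\varphi_{Qv}\ge0$. If a set contains $v$ but not $u$, then replacing $v$ by $u$ leaves $f_Q$ unchanged and lowers $\bar f$ by exactly $\epsilon$.

Let $S$ attain $\mu(A,u)$. Either $S$ misses $v$, or the replacement gives a set of no larger value that contains $A$ and misses $v$. Hence $\mu(A,u)\ge\mu(A,v)$. Taking $A=\{i\}$ proves the second inequality.

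For the first, let $T$ attain $\bar c(i,v)$. We must show that
$$
\bar f(S)+\bar f(T)\ge\mu(A,v)+\bar c(i,u).
$$
If $S\cup T$ misses $u$ or $v$, then $\bar f(S\cup T)\ge\mu(A,v)$ by the previous paragraph. Also $\bar f(S\cap T)\ge\bar c(i,u)$, so submodularity gives the claim.

Otherwise $v\in S$ and $u\in T$. Let $S'$ be $S$ with $v$ replaced by $u$. Then $S'\cap T$ contains $u$ but not $v$; let $R$ be this set with $u$ replaced by $v$. We obtain
$$
\bar f(S)+\bar f(T)=\bar f(S')+\bar f(T)+\epsilon
\ge\bar f(S'\cup T)+\bar f(S'\cap T)+\epsilon
=\bar f(S'\cup T)+\bar f(R).
$$
The set $S'\cup T$ contains $A$ and misses $v$, while $R$ contains $i$ and misses $u$. The claim follows.

\end{document}
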